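# Approximately Complete Local Deduction with Conditional Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many events an inference rule must mention at once if rules are to deduce all consequences of a set of conditional constraints, up to a tolerance ε in the probability bounds. We show that the answer is Θ(log(1/ε) + log log\* d), where d is the number of different conditioning events and log\* is the iterated logarithm. The number of constraints, the number of basic events, and the structure of the knowledge base play no role. In detail, we use one rule that adds two linear inequalities with few terms. For unconditional knowledge bases, the number of terms depends only on ε, and the derivations have linear length. For arbitrary knowledge bases and fixed ε, we show that Θ(log\* d) terms are necessary and sufficient. The lower bound on the number of events holds for every sound calculus, whatever intermediate statements it uses.

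## 1. Introduction

Probabilistic deduction asks which bounds for a conditional probability follow from given bounds for other conditional probabilities. For example, if at least 90% of all patients are tested and at least 80% of the tested patients recover, then at least 72% of all patients recover.

There are two established approaches to this problem. The global approach solves a linear program over all possible worlds (Nilsson, 1986), and it always finds the tightest bounds. The local approach repeatedly applies small inference rules (Dubois & Prade, 1988; Amarger et al., 1991; Frisch & Haddawy, 1994). Its results come with a proof, but they may be much too weak.

How much the local approach must lose is an old question. Haddawy and Frisch (1987) ask whether their rules can be extended to a complete set. Lukasiewicz (1999) gives a globally complete local technique for trees of conditional constraints with point probabilities. For upper bounds in trees with interval probabilities, he already turns to linear programming. He concludes that inference rules are unlikely to be globally complete in much more general settings (see also Lukasiewicz, 1998).

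Complete calculi are known if statements may be arbitrarily long. Examples are the logic of linear inequalities of Fagin et al. (1990) and the logics of gambles (Walley, 1991; Gillett et al., 2007). In these calculi, a single statement can involve the whole knowledge base. Conditions of bounded size have been studied in neighboring settings. Halpern and Pucella (2002) characterize upper probabilities by conditions whose size depends on the number of worlds. Ibeling et al. (2023) show that comparative probability is not finitely axiomatizable. Bangachev and Weinberg (2023) show that covering conditions on small partitions give a strict hierarchy of set functions. We know of no earlier accuracy guarantee for rules of bounded size on arbitrary knowledge bases.

In this paper, we allow a tolerance ε. We require a calculus to deduce, up to ε, everything that still follows when the uncertain bounds in the knowledge base are weakened by ε. Logical knowledge is kept exact. One might expect the errors of small rules to add up as the knowledge base grows. We show that this can be avoided almost entirely.

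Our first contribution concerns knowledge bases with one conditioning event, which include those of Nilsson's probabilistic logic. For each ε, a single rule of fixed size is approximately complete for all of them, and it needs only linearly many applications.

Our main contribution concerns arbitrary knowledge bases with d conditioning events. Here, inequalities with O(ε⁻³ log(1/ε) + log\* d) terms suffice. Recall that log\* d ≤ 5 for all d ≤ 2⁶⁵⁵³⁶.

Finally, we prove that the term log\* d and a polynomial dependence on 1/ε are both necessary. This determines, up to a constant factor, how many events an approximately complete calculus must handle in one inference.

Several of our tools have precedents. The recombination of events in Section 4.1 is inspired by the use of concentrators by Kalton and Roberts (1983), and the required graphs come from the usual counting argument (Pippenger, 1977). Their theorem concerns a nearly additive function that is given on all events, whereas a knowledge base gives only one-sided information on some events. Lemma 3.2 is an amplification argument in the style of Valiant (1984). Appendix C uses the decrement procedure of Misra and Gries (1982).

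Section 2 defines local calculi and states the main theorem. Section 3 develops two ways of removing rare exceptions from inequalities. Sections 4 and 5 prove the upper and the lower bounds. Section 6 compares the results with linear programming, and Section 7 concludes. Three proofs are given in the appendices.

## 2. Formulating the Local Deduction Problem

### 2.1 Probabilistic Knowledge

We use the semantics of Lukasiewicz (1999). Let Ω be the set of *worlds*, that is, of truth assignments to finitely many basic events. We identify a propositional event $G$ with a subset of Ω and write $1_G$ for its indicator. An *interpretation* $Pr$ is a probability distribution on Ω. It satisfies the *conditional constraint* $(H|G)[l,u]$ iff $l\,Pr(G)\le Pr(GH)\le u\,Pr(G)$. The event $G$ is the *premise* of the constraint.

This constraint is equivalent to the pair $(H|G)[l,1]$ and $(\overline H|G)[1-u,1]$. Hence, we consider only constraints of the form $(H|G)[l,1]$. They are *certain* if $l=1$ and *uncertain* otherwise. A *knowledge base* $KB$ is a finite set of constraints. We write $m$ for their number and $d$ for the number of different premises of the uncertain ones. Logical consequence is denoted by $\models$.

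A *gamble* is a function $f\colon\Omega\to\mathbb R$. An interpretation *accepts* $f$ iff it gives $f$ a nonnegative expectation. We identify $(H|G)[l,1]$ with the gamble $1_{GH}-l\,1_G$, which has at most three values. Inequalities between gambles are meant pointwise.

We use two classical results. The first is Farkas' lemma (Schrijver, 1986).

**(F)** Every interpretation that accepts $g_1,\dots,g_k$ also accepts $q$ iff $q\ge\sum_i\lambda_ig_i$ for some $\lambda_i\ge0$.

The second is due to Hoeffding (1963). We write **P** and **E** for auxiliary random choices.

**(H)** If $Z$ is a sum of at most $k$ independent random variables, each confined to an interval of length $b$, then $\mathbf P(Z-\mathbf EZ\ge t)\le\exp(-2t^2/(kb^2))$ for all $t>0$.

Finally, $\log^*d$ is the number of times $\log_2$ must be applied to $d$ to reach a value of at most 1.

### 2.2 Local Calculi

A *statement* consists of finitely many propositional events and an arbitrary condition on the probabilities of their Boolean combinations. For example, a conditional constraint is a statement with two events. An *inference* leads from finitely many statements to a statement that they logically entail. Its *width* is the number of different events in all these statements together. A finite derivation from $KB$ has width $w$ iff all its inferences have width at most $w$. The events may be arbitrary formulas, and they may contain new basic events.

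Thus, a bound on the width is a very liberal notion of locality. Our positive results need only the following calculus.

For $M\ge3$, the lines of the calculus $\mathcal C_M$ are the gambles with at most $M$ values. A derivation starts from the zero gamble and the constraints in $KB$. There is one rule:

> SUM: from $f$ and $g$, infer $h$, provided that $h\ge\alpha f+\beta g$ for some $\alpha,\beta\ge0$.

In other words, each line is an inequality $\sum_k c_k\,Pr(H_k)\ge0$ over a partition of Ω into at most $M$ events. The next lemma shows that these calculi capture all local deduction.

**Lemma 2.1**

*a) A conditional constraint that is derivable from $KB$ in $\mathcal C_M$ has a derivation of width $3\lceil\log_2M\rceil$.*

*b) A conditional constraint that has a derivation of width $w\ge2$ from $KB$ is derivable in $\mathcal C_{2^w}$.*

**Proof.** See Appendix A. □

A derivation over a subset of the worlds becomes a derivation over Ω if we extend all its gambles by zero. This costs at most one additional value.

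### 2.3 Motivating Example

Each of 1024 sensors responds with probability at least 0.9, and nothing is known about their dependencies. How likely is it that at least two sensors respond?

Looking at two sensors gives only the bound 0.8. Averaging all constraints gives a much better bound, but the average has 1025 values. However, we do not need all these values. For a group $I$ of sensors, consider the inequality

$$\tfrac1{|I|}\,Pr(\text{exactly one sensor in }I\text{ responds})+Pr(\text{at least two sensors in }I\text{ respond})\ \ge\ 0.9 .$$

It holds for single sensors, and SUM carries it from two disjoint groups of equal size to their union. Hence, $\mathcal C_3$ derives the bound $0.9-1/1024$.

The loss thus *decreases* with the size of the group. This will allow us to repeat such steps arbitrarily often with a bounded total loss.

### 2.4 Approximate Completeness

Throughout, let $0<\varepsilon\le1/10$. Let $KB^\varepsilon$ result from $KB$ by replacing each uncertain constraint $(H|G)[l,1]$ by $(H|G)[\max(0,l-\varepsilon),1]$. A calculus is *ε-complete* for $KB$ iff, for all events $E,F$ and all $l\in[\varepsilon,1]$,

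$$KB^\varepsilon\models(F|E)[l,1]\quad\text{implies that}\quad(F|E)[l-\varepsilon,1]\text{ is derivable from }KB .$$

The tolerance applies to the conditional probabilities themselves, however improbable their premises are. All derived bounds are exact logical consequences of $KB$.

To illustrate this notion, suppose that $KB$ has a model in which all uncertain constraints have expectation at least $\delta>0$. Mixing this model, with weight $\varepsilon/(\varepsilon+\delta)$, into any model of $KB^\varepsilon$ gives a model of $KB$. Hence, an ε-complete calculus finds the tight bounds for every $Pr(F)$ up to $\varepsilon+\varepsilon/\delta$.

Let $M(d,\varepsilon)$ be the least $M$ such that $\mathcal C_M$ is ε-complete for all knowledge bases with at most $d$ premises. Let $w(d,\varepsilon)$ be the least width with the same property. Our main result is as follows.

**Theorem 2.2** *There are absolute constants $c_1,c_2>0$ such that, for all $d\ge2$ and $0<\varepsilon\le1/10$,*

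$$c_1\big(\varepsilon^{-1/8}+\log^*d\big)\ \le\ M(d,\varepsilon)\ \le\ c_2\big(\varepsilon^{-3}\log(1/\varepsilon)+\log^*d\big).$$

*Consequently, $w(d,\varepsilon)=\Theta(\log(1/\varepsilon)+\log\log^*d)$.*

**Proof.** The bounds on $M(d,\varepsilon)$ follow from Theorems 4.4, 5.2, and 5.3 below. The claim on the width then follows from Lemma 2.1. □

## 3. Removing Rare Exceptions

We think of a gamble $h+B\,1_X$ with $B>0$ as a desired inequality $h$ with an *exception* $X$. In this section, we show how exceptions can be made rarer and finally removed. The first lemma generalizes the example.

**Lemma 3.1** *Let $h$ have at most $P$ values, let $B>0$, let $t\ge1$ be an integer, and let $K$ be a power of two. Let $X$ be the event that more than $t$ of the events $X_1,\dots,X_K$ hold. Then $h+Bt/K+B\,1_X$ is derivable from the gambles $h+B\,1_{X_i}$ in $K$ steps of $\mathcal C_{(t+2)P}$.*

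**Proof.** Arrange the indices as the leaves of a complete binary tree. For the set $I$ of leaves below a node, let $c_I=\sum_{i\in I}1_{X_i}$. Let $\psi_I=c_I/|I|$ where $c_I\le t$, and let $\psi_I=1$ elsewhere. Then $\psi_I$ has at most $t+2$ values and dominates the average of the two functions at the children. Hence, SUM derives $h+B\psi_I$ at every node. At the root, $\psi_I\le t/K+1_X$. □

In the second lemma, the size of the exceptions depends on the world. Where they are large, they must be correspondingly rare.

**Lemma 3.2** *Let $h$ be a gamble and let $B\colon\Omega\to\{0,2,4,8,\dots\}$. Suppose that the pair $(h,B)$ takes at most $P$ values, and let $M\ge3P$. Let $f$ be a random gamble with finitely many outcomes, each of which is the sum of two gambles derivable in $\mathcal C_M$. Suppose that, for every world $x$:*

*(1) $f(x)\le h(x)+B(x)$ for all outcomes;*

*(2) if $B(x)>0$, then $\mathbf P(f(x)>h(x))\le(2B(x))^{-3}$.*

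*Then $h+1_{\{B>0\}}$ is derivable in $\mathcal C_M$.*

**Proof.** Place independent copies of $f$ at the leaves of a complete binary tree of height $D$. We define a gamble $e_v$ for each node $v$. Where $B(x)=0$, let $e_v(x)=0$.

Fix a world $x$ with $B=B(x)>0$. Let $K_i=2^{i+1}B$ for $i\ge0$, and define heights by $j_0=0$ and $j_{i+1}=j_i+\log_2K_i$. Mark a leaf iff its copy of $f$ exceeds $h$ at $x$. Mark a node of height $j_{i+1}$ iff at least two of its $K_i$ descendants of height $j_i$ are marked. A node of height $j_i$ is marked with probability at most $K_i^{-3}$. This follows from (2) by induction, since $K_i\ge4$ gives

$$\tbinom{K_i}2K_i^{-6}\le(2K_i)^{-3}.$$

Let $v$ have height $j$ with $j_i\le j<j_{i+1}$. Let $c_v$ be the number of marked nodes of height $j_i$ in its subtree. Define

$$e_v(x)=B\Big(\sum_{k<i}\frac1{K_k}+\psi_v\Big),\qquad \psi_v=\begin{cases}0&\text{if }c_v=0,\\ 2^{j_i-j}&\text{if }c_v=1,\\ 1&\text{if }c_v\ge2.\end{cases}$$

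For $j>j_i$, the value $e_v(x)$ dominates the average of the values at the children, as in Lemma 3.1. For $j=j_i$ with $i\ge1$, the average of $\psi$ at the children is at most $1/K_{i-1}+\psi_v$, so the same holds. At a leaf, $h+e_v$ dominates the copy of $f$ by (1). Each $h+e_v$ has at most $3P$ values. Hence, all these gambles are derivable, for every outcome of the copies.

At the root, $c_v>0$ has probability at most $K_i^{-2}$, where $j_i\le D<j_{i+1}$. This tends to zero as $D$ grows. Since Ω is finite, for large $D$ some outcome has $c_v=0$ at the root for all worlds with $B(x)>0$. At these worlds, $e_v(x)\le B\sum_k1/K_k=1$. □

## 4. Probabilistic Deduction

We first combine the constraints that have the same premise. We then combine the results for different premises.

We may assume that $KB$ has no certain constraints. Indeed, let $W$ be the set of worlds that violate none of them. Adding the certain constraints one at a time derives $-1_{\overline W}$, using gambles with two values. Every constraint $g$ satisfies $g1_W\ge g-1_{\overline W}$ and $g\ge g1_W-1_{\overline W}$. Hence, we can replace Ω by $W$ at the cost of one value and $O(m)$ steps.

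### 4.1 A Common Premise

The next lemma approximates an average of arbitrarily many gambles. The size of the lines does not depend on their number.

**Lemma 4.1** *Let $R\ge2$ be a power of two. Let $a_1,\dots,a_m$ be gambles, each with at most two values, which are integers in $[-R,R]$. Let $a$ be a convex combination of them. Then $\lceil a\rceil+2$ is derivable from $a_1,\dots,a_m$ in $m\,R^{O(1)}$ steps of $\mathcal C_M$, where $M=O(R^3\log R)$.*

**Proof.** Let $h=\lceil a\rceil+1$, which has at most $2R+1$ values. Let $B=2R$ and $K_0=64B$. Let $s_0$ be the power of four with $m\le s_0<4m$, and let $N_0=2^9K_0^6s_0$. Put

$$N_i=N_0/2^i,\qquad s_i=s_0/4^i,\qquad K_i=2^{\lfloor i/6\rfloor}K_0,\qquad\beta_i=\sum_{j<i}5B/K_j .$$

Then $K_i^6s_i/N_i\le2^{-9}$ and $\beta_i\le60B/K_0<1$. In round $i$, we derive a list of $N_i$ gambles of the form $h+\beta_i+B\,1_X$ such that each world lies in at most $s_i$ of the exceptions $X$. As soon as $s_i<1$, all exceptions are empty, and $h+1$ follows.

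*Basis:* Let $k=\lceil2R^2\ln(6N_0/s_0)\rceil=O(R^2\log R)$. Let $f$ be the average of $k$ independent samples from $a_1,\dots,a_m$, drawn with the weights that define $a$. By (H), $\mathbf P(f(x)>h(x))\le s_0/(6N_0)$ at each world $x$. Among $N_0$ independent copies of $f$, at least $s_0$ exceed $h$ at $x$ with probability at most

$$\binom{N_0}{s_0}\Big(\frac{s_0}{6N_0}\Big)^{s_0}\le(e/6)^{s_0}<2^{-m}.$$

The vector $(a_1(x),\dots,a_m(x))$ takes at most $2^m$ values. Hence, for some outcome, this happens at no world. The partial sums of each copy have at most $2Rk+1$ values. Thus, each copy is derivable, and so is $h+B\,1_{\{f>h\}}\ge f$.

*Induction:* Write $N,s,K$ for $N_i,s_i,K_i$, where $s\ge1$. Choose $N/2$ tuples from $\{1,\dots,N\}^K$ independently and uniformly. A set of $s$ indices *hits* a tuple iff it contains the entries in at least six positions. This has probability at most $(Ks/N)^6$. Let $r=\lfloor s/4\rfloor+1$, so that $s<4r$. The probability that some set of $s$ indices hits at least $r$ tuples is at most

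$$\binom Ns\binom{N/2}r\Big(\frac{Ks}N\Big)^{6r}\le\Big(\frac{eN}s\Big)^{4r}\Big(\frac{2eN}s\Big)^r\Big(\frac{Ks}N\Big)^{6r}=\Big(\frac{2e^5K^6s}N\Big)^r<1 .$$

Fix tuples for which this does not happen, and apply Lemma 3.1 with $t=5$ to each tuple. Each world lies in at most $s/4$ of the new exceptions, as required.

The number of steps is $O(N_0k+\sum_iN_iK_i)=m\,R^{O(1)}$. □

We now apply this lemma to a knowledge base with constraints $g_i$ and premises $G_i$. Let $q$ be a constraint with $KB^\varepsilon\models q$. By (F), there are $\lambda_i\ge0$ with

$$q\ \ge\ \sum_i\lambda_i\,(g_i+\varepsilon1_{G_i}).$$

Let $R$ be the power of two with $5/\varepsilon\le R<10/\varepsilon$. For each premise $G$, let $\Lambda_G$ be the sum of the $\lambda_i$ with $G_i=G$. We discard the premises with $\Lambda_G=0$.

Apply Lemma 4.1, over the worlds in $G$, to the derivable gambles $\lceil Rg_i\rceil$ with $G_i=G$ and the weights $\lambda_i/\Lambda_G$. This gives an integer-valued gamble $b_G$ with $|b_G|\le2R\,1_G$. On $G$, it exceeds the weighted average of the $Rg_i$ by at most 4. Since $R\varepsilon\ge5$, we obtain

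$$Rq\ \ge\ \sum_G\Lambda_G\,(b_G+1_G).\tag{1}$$

**Theorem 4.2** *Suppose that all uncertain constraints in $KB$ have the same premise, for example $\top$. Every conditional constraint entailed by $KB^\varepsilon$ is derivable from $KB$ in $m\,\varepsilon^{-O(1)}$ steps of $\mathcal C_M$, where $M=O(\varepsilon^{-3}\log(1/\varepsilon))$.*

**Proof.** The sum in (1) has at most one term. Hence, one more application of SUM derives $q$. □

### 4.2 Arbitrary Premises

With many premises, the slack in (1) varies greatly between worlds. A world in which few premises hold tolerates almost no rounding, while partial sums can be huge at a world in which many premises hold. Each line of a derivation must serve all these worlds at once.

We keep a partial sum exact where few of its premises hold. Where many hold, we replace it by $-1$ if it is clearly negative, and by a very generous upper bound otherwise. A random halving of a clearly negative sum rarely gives a half that is not clearly negative. The probability is so small that Lemma 3.2 can remove even exponentially large overestimates. Hence, a single upper bound can serve a very wide range of worlds, and $O(\log^*d)$ such bounds suffice.

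**Lemma 4.3** *Let $R\ge2$ be a power of two. Let $a_0,\dots,a_d$ be integer-valued gambles and let $G_0,\dots,G_d$ be events with $|a_i|\le R\,1_{G_i}$. Suppose that $a_0$ has at most three values and that, for some $\lambda_i\ge0$,*

$$a_0+1_{G_0}+\sum_{i=1}^d\lambda_i\,(a_i+1_{G_i})\ \le\ 0.\tag{2}$$

*Then $-a_0$ is derivable from $a_1,\dots,a_d$ in $\mathcal C_M$, where $M=O(R^3\log R+\log^*d)$.*

**Proof.** See Appendix B. □

**Theorem 4.4** *For some $M=O(\varepsilon^{-3}\log(1/\varepsilon)+\log^*d)$, the calculus $\mathcal C_M$ is ε-complete for all knowledge bases with at most $d$ premises.*

**Proof.** Let $KB^\varepsilon$ entail $q=(F|E)[l,1]$, and derive the gambles $b_G$ in (1). Let $G_0=E$ and $a_0=-\lceil Rq\rceil-1_E$. Then $a_0+1_E\le-Rq$. Thus, (1) gives (2) for the gambles $b_G$. By Lemma 4.3, with $2R$ in place of $R$, we derive

$$-a_0\ \le\ Rq+2\cdot1_E\ \le\ R\,(q+\varepsilon1_E).$$

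Finally, $q+\varepsilon1_E$ is the constraint $(F|E)[l-\varepsilon,1]$. □

## 5. Lower Bounds

In this section, we show that both terms in the upper bound are needed. Both proofs use one lemma on sums of functions with few values.

Let $\mathcal D$ be the family of all $x\subseteq\{1,\dots,n\}$ with $|x|\le N$. An *$M$-tree* is a finite binary tree with a function $f_v\colon\mathcal D\to\mathbb R$ at each node $v$, subject to two conditions:

- Each leaf has an index $i$ and a nonnegative weight. Its function equals this weight if $i\in x$, and zero otherwise.
- At each inner node, $f_v$ has at most $M$ values and dominates the sum of the functions at the two children.

Let Λ be the total weight of the leaves. Let $\mu_\rho$ be the distribution of a random set that contains each index independently with probability ρ.

**Lemma 5.1** *Let $\kappa\ge2$ be an integer and let $\rho,\pi_1,\dots,\pi_M>0$. Put $\sigma_j=\pi_1+\dots+\pi_j$ and $Q_j=\exp(2\kappa\sigma_j^2/\rho)$, with $\sigma_0=0$. Assume that:*

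*(1) $\kappa\pi_j\ge32M$ for all $j$;*

*(2) $\rho+\sigma_M\le1/(8M)$;*

*(3) $|x|\le N-2\kappa$ has probability at least $3/4$ under $\mu_\rho$.*

*Let $0<p\le1/2$, and suppose that the root function of some $M$-tree is less than $p\Lambda$ throughout $\mathcal D$. Then, for some $j\in\{1,\dots,M\}$,*

$$\mathbf E_{x\sim\mu_\rho}\max(0,\,p-|x|/n)\ \ge\ \frac{\pi_j}{2^{11}M^4Q_{j-1}}.\tag{3}$$

**Proof.** See Appendix C. □

Derivations give $M$-trees as follows. Unfold a derivation in $\mathcal C_M$ into a tree, and absorb the multipliers of SUM into the subtrees. Each node then dominates the sum of its children, and each leaf is a nonnegative multiple of an initial gamble. Restrict all gambles to a set of worlds that is identified with $\mathcal D$, with all new basic events false. In our applications, each leaf then has the required form up to an additive constant. We subtract from each node the sum of the constants of the leaves below it.

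The first lower bound needs little beyond a star of conditional constraints over basic events and one certain constraint.

**Theorem 5.2** *For every $M\ge3$, there are a knowledge base $KB$ with $\log^*d=O(M)$ and events $C,Z$ such that:*

*a) $KB$ has a model with $Pr(C)=1/2$. Moreover, $KB\models(Z|C)[1,1]$ and $KB^{1/10}\models(Z|C)[0.4,1]$.*

*b) $\mathcal C_M$ does not derive $(Z|C)[l,1]$ for any $l>0$.*

*Hence, $M(d,\varepsilon)=\Omega(\log^*d)$ for all $\varepsilon\le1/10$.*

**Proof.** Let $t_0=0$ and $t_j=t_{j-1}+2^{20}M^4\exp(2t_{j-1}^2)$. Let

$$\kappa=\lceil8M(1+t_M)\rceil,\qquad n=\kappa^2,\qquad N=6\kappa,\qquad r=300\kappa .$$

Since $t_j\le2^{2^{t_{j-1}}}$ for $j\ge2$, we have $\log^*(n+1)=O(M)$.

The basic events are $C,X_1,\dots,X_n$. In a given world, let $x$ be the set of all $i$ such that $X_i$ holds. Let $Z$ be the event $|x|>N$. Let $V$ be the event that $|x|\le r$, with equality if $C$ is false. The knowledge base consists of

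$$(V|\top)[1,1],\qquad(\overline C|\top)[\tfrac12,1],\qquad(C|X_i)[\tfrac12,1]\quad(i=1,\dots,n).$$

a) A model is obtained by choosing an $r$-element set $x$ uniformly and tossing an independent fair coin for $C$. Let $\omega=(1-2\varepsilon)/(1+2\varepsilon)$. Every model of $KB^\varepsilon$ satisfies

$$\sum_iPr(X_iC)\ \ge\ \omega\sum_iPr(X_i\overline C)\ =\ \omega r\,Pr(\overline C)\ \ge\ \omega^2r\,Pr(C).$$

For $KB$ itself, $\omega=1$, which forces $|x|=r$ almost surely on $C$. In general, the left side is at most $N\,Pr(C)+r\,Pr(ZC)$. For $\varepsilon=1/10$, this gives $Pr(ZC)\ge(4/9-1/50)\,Pr(C)\ge0.4\,Pr(C)$.

b) Suppose that such a derivation exists, and unfold it. On $V$, its leaves sum to

$$\nu\,(1_{\overline C}-1_C)+\sum_i\lambda_i\,(1_{X_iC}-1_{X_i\overline C})$$

for some $\nu,\lambda_i\ge0$. Let $\Lambda=\sum_i\lambda_i$ and $p=r/n=300/\kappa\le1/2$. The root vanishes outside $C$. Hence, $\nu\le\sum_{i\in x}\lambda_i$ for all $r$-element sets $x$, and averaging gives $\nu\le p\Lambda$.

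Now restrict to the worlds in $C$ with $x\in\mathcal D$. We obtain an $M$-tree whose root is the constant $\nu-l<p\Lambda$. Apply Lemma 5.1 with $\rho=1/\kappa$ and $\pi_j=(t_j-t_{j-1})/\kappa$. Its first two assumptions are immediate, and the third follows from Markov's inequality. Since $Q_{j-1}=\exp(2t_{j-1}^2)$, the right side of (3) equals $512/\kappa$ for every $j$. The left side is at most $300/\kappa$, a contradiction. □

**Theorem 5.3** *If $\mathcal C_M$ is ε-complete for all knowledge bases whose only premise is $\top$, then $M\ge(2^{25}\varepsilon)^{-1/8}$.*

**Proof.** Let $\kappa=2^{15}M^5$, $\rho=1/(16M)$, and $\pi_j=2^{-10}M^{-4}$. Then the first two assumptions of Lemma 5.1 hold, and $Q_j\le e$ for all $j$. Choose an integer $n\ge(\kappa/\varepsilon)^2$ and let $N=\lceil\rho n+\sqrt n\rceil+2\kappa$. The third assumption holds by Chebyshev's inequality. Moreover, $N/n\le\rho+\varepsilon$. Let $p=N/n+3\varepsilon\le1/2$.

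Let $KB$ consist of $(X_i|\top)[p,1]$ for $i=1,\dots,n$, and let $Z$ again be the event $|x|>N$. Every model of $KB^\varepsilon$ satisfies $p-\varepsilon\le N/n+Pr(Z)$, that is, $Pr(Z)\ge2\varepsilon$. Hence, $\mathcal C_M$ derives $(Z|\top)[\varepsilon,1]$. This gives an $M$-tree with the constant root $p\Lambda-\varepsilon$.

The left side of (3) is at most $p-\rho+1/\sqrt n\le5\varepsilon$. The right side is at least $2^{-21}M^{-8}/e$. The claim follows from $5e<16$. □

## 6. Comparison with the Linear Programming Approach

The classical linear program has one variable for each world, and it combines all constraints in one step. An application of SUM compares at most $M^3$ triples of numbers. For each triple that violates the required inequality, it needs the purely propositional fact that three events cannot hold together. Thus, Theorem 4.4 splits the numerical part of any ε-robust deduction into pieces of almost constant size.

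This does not conflict with the NP-hardness of probabilistic deduction (Lukasiewicz, 1999). The intermediate events may be complex formulas, their side conditions may be hard to check, and our derivations are built from a dual solution of the linear program. The results determine what local rules can prove, but they do not give a fast search procedure. We obtain linear length only in Theorem 4.2, and we have not optimized the large constants.

## 7. Summary and Conclusions

We showed that inferences on $\Theta(\log(1/\varepsilon)+\log\log^*d)$ events are necessary and sufficient for ε-complete deduction with conditional constraints. Since this number grows as ε tends to zero, the doubts about exact local deduction are justified. However, at any fixed tolerance, no tree structure or other structural restriction is needed. For unconditional knowledge, one rule of fixed size suffices. Conditioning provably requires larger rules, but the number of terms grows only like the iterated logarithm of the number of premises.

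Three questions remain open:

1. What is the exact exponent of $1/\varepsilon$ in $M(d,\varepsilon)$?
2. Can the derivations of Theorem 4.4 be given polynomial length?
3. Is the term $\log^*d$ still necessary if all constraints, including the certain ones, are over basic events?

## Appendix A. Proofs for Section 2

**Proof of Lemma 2.1.** a) Number the values of a gamble in binary. Each bit defines an event, so the gamble is a statement with $\lceil\log_2M\rceil$ events. For the initial and final constraints, we keep their own two events. An application of SUM involves three gambles.

b) By induction, we attach a finite set $D_S$ of gambles to each statement $S$ of the derivation. These gambles are derivable in $\mathcal C_{2^w}$, they depend only on the truth values of the events of $S$, and every interpretation that accepts them satisfies $S$. For a constraint in $KB$, we take its own gamble.

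Let $S$ be the conclusion of an inference, and let $D$ be the union of the sets attached to its hypotheses. Consider the gambles that depend only on the events of $S$ and dominate a nonnegative combination of $D$. They form a polyhedral cone. Let $D_S$ be a finite generating set. Its members are derivable, since all partial sums involved depend only on the at most $w$ events of the inference.

Let $Pr$ accept $D_S$. The events of $S$ partition Ω into cells. We claim that some interpretation accepts $D$ and agrees with $Pr$ on all cells. The vectors of cell masses of the nonnegative measures that accept $D$ form a polyhedral cone. If the claim fails, then a hyperplane separates the cell probabilities of $Pr$ from this cone. This gives a gamble that is constant on cells, is accepted by all interpretations that accept $D$, and is not accepted by $Pr$. By (F), it lies in the cone generated by $D_S$, a contradiction.

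The interpretation in the claim satisfies the hypotheses of the inference and hence $S$. Since $S$ depends only on the cell probabilities, $Pr$ also satisfies $S$.

For the final constraint $S$, (F) shows that its gamble dominates a nonnegative combination of $D_S$. Thus, it is derivable. □

## Appendix B. Proofs for Section 4.2

We first construct the exponents of the generous upper bounds. Let $\tau_0=1$ and $\tau_{i+1}=2^{\tau_i}$. For an integer $u\ge0$, let $\Delta(u)$ be the largest $\tau_i$ with $\tau_i\le2^{u/4}$. For an integer $t\ge0$, define

$$A_t(u)=t-\Delta(u)\Big\lfloor\frac{t-u}{\Delta(u)}\Big\rfloor .$$

**Lemma B.1**

*a) $0\le A_t(u)\le4\cdot1.2^u$.*

*b) $A_t(u)\le A_t(u+1)$ and $A_t(u)+1\le A_{t+1}(u+1)$.*

*c) For each $t$ and each $U\ge2$, the function $A_t$ takes $O(\log^*U)$ values on $\{0,\dots,U\}$.*

**Proof.** a) We have $u\le A_t(u)<u+\Delta(u)$. Moreover, $u\le3\cdot1.2^u$ and $\Delta(u)\le1.2^u$.

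b) The subtracted term is $t-u$ rounded down to a multiple of $\Delta(u)$. Since $\Delta(u)$ divides $\Delta(u+1)$, rounding $t-u-1$ or $t-u$ down to a multiple of $\Delta(u+1)$ cannot give a larger number.

c) Only $O(\log^*U)$ of the $\tau_i$ occur as values of Δ. If $\Delta(u)=\tau_i$, then $2^{u/4}<\tau_{i+1}$ and thus $u<4\tau_i$. On these $u$, the floor takes at most five values. □

**Proof of Lemma 4.3.** The vectors $\lambda\ge0$ that satisfy (2) form a nonempty pointed polyhedron. Its defining inequalities have integer coefficients of absolute value at most $R+1$. Applying Cramer's rule at a vertex, we find integers $k_0\ge1$ and $k_1,\dots,k_d\ge0$, all at most $d!\,(R+1)^d$, with

$$\sum_{i=0}^dk_i\,(a_i+1_{G_i})\le0.\tag{4}$$

Form a list with $k_i$ copies of the *item* $(a_i,G_i)$. Pad it with items $(0,\emptyset)$ to the least possible length $2^T$. Then $\log^*T\le\log^*d+\log^*R+O(1)$.

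Let $L=O(R^2\log R)$ be a power of two with

$$L\ \ge\ 1200R^2\,(19+3\ln(8RL)).\tag{5}$$

Let $\theta(u)=1-0.9^{u+1}$ and $P_t(u)=RL\cdot4^{A_t(u)}$.

For a set $I$ of $2^t$ positions in the list, let $s_I$ be the sum of its gambles and $n_I$ the sum of the indicators of its events. At each world, let $u_I$ be the least integer $u\ge0$ with $n_I\le L\,(3/2)^u$. Define

$$\varphi_I=\begin{cases}s_I&\text{if }u_I=0,\\ -1&\text{if }u_I\ge1\text{ and }s_I\le-\theta(u_I)\,n_I,\\ P_t(u_I)&\text{otherwise.}\end{cases}$$

In all three cases, $\varphi_I\le P_t(u_I)$. Let $c_I$ be the number of copies of item 0 in $I$. We show by induction on $t$ that

$$\Phi_I=\varphi_I-c_I\,a_0$$

is derivable for every $I$. This proves the lemma. Indeed, for the whole list, (4) gives $s_I\le-n_I$. Hence, $\varphi_I\le0$ and $\Phi_I\le-k_0a_0$.

*Basis:* For $|I|=1$, the gamble $\Phi_I$ is zero or one of $a_1,\dots,a_d$.

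*Induction:* Let $|I|=2^{t+1}$. Divide $I$ into pairs. Independently for each pair, assign a uniformly chosen member to $I'$ and the other member to $I''$. Let

$$f=\varphi_{I'}+\varphi_{I''},\qquad h=\varphi_I-1_{\{u_I\ge1\}},\qquad B=4P_t(u_I)\,1_{\{u_I\ge1\}}.$$

We verify the two numbered conditions of Lemma 3.2. Fix a world, and write $u=u_I$ and $n=n_I$. If $u=0$, then $f=s_I=h$. So let $u\ge1$. By Lemma B.1 b), $f\le2P_t(u)$. Since $h\ge-2$, we get $f\le h+B$, which is the first condition.

Call the split *balanced* iff $n_{I'},n_{I''}\le2n/3$. At most $n$ pairs contain an item whose event holds. By (H), the split is unbalanced with probability at most $2e^{-n/18}$. In a balanced split, $u_{I'},u_{I''}\le u-1$ and $n_{I'},n_{I''}>0$. We distinguish two cases.

Suppose first that $s_I>-\theta(u)\,n$. For a balanced split, Lemma B.1 b) gives

$$f\le2P_t(u-1)\le P_{t+1}(u)/2\le P_{t+1}(u)-1=h .$$

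Suppose next that $s_I\le-\theta(u)\,n$. Let $\delta=\theta(u)-\theta(u-1)=0.1\cdot0.9^u$. The variable $s_{I'}+\theta(u-1)\,n_{I'}$ has mean at most $-\delta n/2$. It is a sum of at most $n$ independent terms, each confined to an interval of length $2R$. By (H), it is positive with probability at most $\exp(-\delta^2n/(8R^2))$. The same holds for $I''$.

Assume that the split is balanced and that neither variable is positive. If $u_{I'}=0$, then $\varphi_{I'}=s_{I'}$ is a negative integer. If $u_{I'}\ge1$, then $\varphi_{I'}=-1$, since θ is increasing. The same holds for $I''$. Hence, $f\le-2=h$.

We have $n>L\,(3/2)^{u-1}$ and $0.81\cdot1.5\ge1.2$. Thus, in both cases,

$$\mathbf P(f>h)\le4\exp\Big(-\frac{\delta^2n}{8R^2}\Big)\le4\exp\Big(-\frac{L\cdot1.2^u}{1200R^2}\Big).$$

By Lemma B.1 a),

$$\ln\big(4\,(2B)^3\big)=\ln4+3\ln(8RL)+3A_t(u)\ln4\ \le\ (19+3\ln(8RL))\cdot1.2^u .$$

Together with (5), this gives $\mathbf P(f>h)\le(2B)^{-3}$, which is the second condition.

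It remains to count values. Where $u_I=0$, the pair $(h,B)$ takes at most $2RL+1$ values. Elsewhere, it is determined by $(A_t(u_I),A_{t+1}(u_I))$ and the case in the definition of $\varphi_I$. Both $A_t$ and $A_{t+1}$ are nondecreasing, and $u_I\le2T$. By Lemma B.1 c), the pair $(h,B)$ thus takes $O(RL+\log^*T)$ values. Subtracting $c_Ia_0$ from $h$ multiplies this number by at most three.

We now apply Lemma 3.2 to $f-c_Ia_0=\Phi_{I'}+\Phi_{I''}$ and $h-c_Ia_0$. It derives $\Phi_I$ in $\mathcal C_M$, with a bound $M=O(R^3\log R+\log^*d)$ that is independent of $I$. □

## Appendix C. Proofs for Section 5

The idea is that a monotone function with $M$ values is constant on some step of every chain of $M+1$ sets. The leaf weight that is added in such a step must have been paid for in advance by rounding. We have to show that the same rounding is not charged repeatedly.

**Proof of Lemma 5.1.** Replace each $f_v(x)$ by the minimum of $f_v(y)$ over all $y\in\mathcal D$ with $y\supseteq x$. This leaves the leaves unchanged, preserves the inequalities at the inner nodes, creates no new values, and does not increase the root. Hence, we may assume that all $f_v$ are monotone.

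For a vector $b$ and a set $x$, write $b(x)=\sum_{i\in x}b_i$. Let $\lambda_i$ be the total weight of the leaves with index $i$. At an inner node $v$ with children $v',v''$, define the *loss* $\ell_v=f_v-f_{v'}-f_{v''}\ge0$. The losses sum to $f_{\rm root}(x)-\lambda(x)$. Thus, $\lambda(x)<p\Lambda$ on $\mathcal D$, and in particular $\Lambda>0$. By the symmetry of $\mu_\rho$ and $\mathcal D$,

$$\mathcal L:=\mathbf E_{x\sim\mu_\rho}\Big[1_{\mathcal D}(x)\sum_v\ell_v(x)\Big]\ \le\ \Lambda\;\mathbf E_{x\sim\mu_\rho}\max(0,\,p-|x|/n).\tag{6}$$

*Step 1: Removing weight in groups.* We pass a nonnegative vector $b_v$ with fewer than κ nonzero entries up the tree. At a leaf, $b_v$ has the weight of the leaf at its index and is zero elsewhere.

At an inner node, let $J_v$ be the support of $b_{v'}+b_{v''}$, so that $|J_v|<2\kappa$. Let $z_v$ be the κ-th largest entry of this sum, with $z_v=0$ if $|J_v|<\kappa$. Define, entry by entry,

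$$r_v=\min(b_{v'}+b_{v''},\,z_v),\qquad b_v=b_{v'}+b_{v''}-r_v .$$

The removed vector $r_v$ has total weight at most $2\kappa z_v$. If $z_v>0$, then at least κ of its entries equal $z_v$.

We have $\lambda=b_{\rm root}+\sum_vr_v$. The third assumption implies $N\ge2\kappa$, so the support of $b_{\rm root}$ belongs to $\mathcal D$. Hence, $b_{\rm root}$ has total weight less than $\Lambda/2$. With $z=\sum_vz_v$, we get

$$\Lambda\le4\kappa z.\tag{7}$$

*Step 2: Finding constant steps.* Choose independent sets $x_0\sim\mu_\rho$ and $S_j\sim\mu_{\pi_j}$ for $j=1,\dots,M$. For each inner node $v$ and $j=0,\dots,M$, let

$$x_j^v=x_0\cup\big((S_1\cup\dots\cup S_j)\cap J_v\big).$$

Let $D_j^v$ be the density of the distribution of $x_j^v$ with respect to $\mu_\rho$. Both distributions are products. They differ only on $J_v$, where the inclusion probability grows by at most $(1-\rho)\sigma_j$. Hence,

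$$\mathbf E\,D_j^v(x_j^v)=\mathbf E_{\mu_\rho}(D_j^v)^2\le(1+\sigma_j^2/\rho)^{2\kappa}\le Q_j .$$

For $j\ge1$, let $F_j^v$ be the event that

$$x_j^v\in\mathcal D,\qquad f_v(x_{j-1}^v)=f_v(x_j^v),\qquad D_{j-1}^v(x_{j-1}^v)\le4MQ_{j-1}.$$

By the third assumption and Markov's inequality, the first and the last condition hold for all $j$ with probability at least $1/2$. In this case, two consecutive members of the nondecreasing sequence $f_v(x_0^v),\dots,f_v(x_M^v)$ are equal. Thus, each $v$ has some $j$ with $\mathbf P(F_j^v)\ge1/(2M)$. Fix $j$ such that the set $\mathcal V$ of all inner nodes with this property satisfies $\sum_{v\in\mathcal V}z_v\ge z/M$.

Given an outcome $S$ of $S_j$, call $v\in\mathcal V$ *flat* iff $\mathbf P(F_j^v\mid S_j=S)\ge1/(4M)$. Each $v\in\mathcal V$ is flat with probability at least $1/(4M)$. By Chebyshev's inequality and the first assumption, $S_j$ contains fewer than $\kappa\pi_j/2$ of any κ given indices with probability at most $1/(8M)$. Hence,

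$$\mathbf E\big[1_{\{v\text{ flat}\}}\,r_v(S_j)\big]\ge\frac{\kappa\pi_jz_v}{16M}.$$

We can therefore fix an outcome $S$ with

$$\sum_{v\text{ flat}}r_v(S)\ \ge\ \frac{\kappa\pi_jz}{16M^2}.\tag{8}$$

*Step 3: Dividing the tree into regions.* Assign each node to its lowest flat ancestor, if there is one, where a node counts as its own ancestor. The nodes assigned to a flat node $v$ form its *region*. Different regions are disjoint. Let $\lambda^v$ be the vector of leaf weights in the region of $v$, and let $\ell^v$ be the sum of the losses in this region. We claim that

$$\sum_{v\text{ flat}}r_v(S)\ \le\ \sum_{v\text{ flat}}\lambda^v(S\cap J_v).\tag{9}$$

To see this, view Step 1 as a flow, in which the weight of each leaf travels upward until it is removed. Consider a portion of weight with index $i\in S$ that is removed at a flat node. It has reached the lowest flat ancestor $v$ of its leaf. Hence, $i\in J_v$, and the portion is counted in $\lambda^v(S\cap J_v)$. This proves (9).

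*Step 4: Charging the losses.* Let $v$ be flat. Summing the definitions of the losses over its region gives

$$f_v(x)=\lambda^v(x)+\ell^v(x)+g(x),$$

where $g$ is the sum of the functions at the flat nodes directly below the region. The function $g$ is monotone, and $\ell^v\ge0$. Hence, for $x\subseteq y$ in $\mathcal D$, the equality $f_v(x)=f_v(y)$ implies $\ell^v(x)\ge\lambda^v(y\setminus x)$.

Let $x=x_{j-1}^v$, which is independent of $S_j$. With $S_j=S$ fixed, $F_j^v$ becomes an event $F$ that depends only on $x$ and has probability at least $1/(4M)$. On $F$, we have $\ell^v(x)\ge\lambda^v((S\cap J_v)\setminus x)$. By the second assumption, each index lies in $x$ with probability at most $1/(8M)$. Using the density bound in the definition of $F_j^v$, we obtain

$$\frac{\lambda^v(S\cap J_v)}{8M}\ \le\ \mathbf E\big[1_F\,\ell^v(x)\big]\ \le\ 4MQ_{j-1}\,\mathbf E_{\mu_\rho}\big[1_{\mathcal D}\,\ell^v\big].$$

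Since the regions are disjoint, the right side of (9) is at most $32M^2Q_{j-1}\mathcal L$. Together with (7) and (8), this gives

$$\Lambda\ \le\ 2^{11}M^4Q_{j-1}\,\mathcal L/\pi_j .$$

Inequality (3) now follows from (6). □
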